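# Euclidean Representations of Generalized Invariance Are Minimax Optimal Exactly in Spaces of Type 2

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to use an invariance prior is to build it into a Euclidean representation of the inputs, without labels, and then fit a linear model. We determine which priors survive this treatment. Let the prior be the unit ball of a Banach space, such as an RKHS warped by a semi-norm. We prove that ridge regression on a learned representation attains the minimax risk up to a constant, for every input distribution, sample size and noise level, *if and only if the space has type 2*. The best representation solves a convex program. When only in-sample error counts, the exact condition is that the dual space has weak cotype 2. For the maximum of $m$ invariance violations, the worst-case loss is a factor $\Theta(\log m)$ with a learned representation, and $\Omega(m)$ with any representation fixed in advance.

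## 1 Introduction

Many structural priors say that certain linear functionals of the target are small. Examples include derivatives along a transformation, differences across the edges of a graph, and violations of a logical rule. If the squares of these functionals are added to the squared norm of a reproducing kernel Hilbert space (RKHS), the result is another RKHS, so the prior becomes a kernel (Ma et al., 2019). The same kernel then serves any set of labels.

Maxima and sums of absolute values do not fit this pattern. To accommodate them, Ma et al. (2020) introduced the norm
$$\|f\|_{\mathcal B}^2=\|f\|_{\mathcal H}^2+R(f)^2, \tag{1}$$
where $R$ is a semi-norm. They embedded the kernel representers of the resulting semi-inner-product space in a Euclidean space and trained a linear model on the embedding. Their analysis shows that the embedding nearly preserves the duality pairing. It leaves open whether the linear model inherits the *statistical* benefit of the prior, with this embedding or with any other.

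We answer this question for regression with squared loss. Call the ratio between the risk of the best Euclidean representation and the minimax risk the *price* of Euclidean embedding. The representation may depend on the prior and the unlabeled data in any way, but not on the labels.

Our main result is that the price is bounded over all tasks exactly when $\mathcal B$ has type 2 (Theorem 3). It is at most $24T_2^2$, where $T_2$ is the type 2 constant, and in every finite-dimensional space this is sharp up to logarithms of the dimension. Sufficiency extends a known argument with Gaussian priors. Necessity rests on a new use of the error of a Bayes estimator.

Second, we show that in-sample prediction has a different threshold: the price is bounded exactly when $\mathcal B^*$ has weak cotype 2 (Theorem 5). This result covers non-symmetric convex priors too.

Third, we show that the representation must adapt to the task. A fixed one pays at least the squared distance from $\mathcal B$ to a Hilbert space, up to constants (Proposition 7). Sections 5 and 6 apply these results to maximum violation, mixup and logical constraints. All proofs are in the appendix.

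## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $c,C$ for positive universal constants. For a bounded set $D\subset\mathbb R^n$, let $w(D)=\mathbb E\sup_{\theta\in D}\langle g,\theta\rangle$ and $\operatorname{rad}(D)=\sup_{\theta\in D}|\theta|$.

### 2.1 Existing works on the optimality of linear methods

Ridge regression on a label-free representation is linear in the labels, so the question belongs to the theory of linear estimators. These are nearly minimax for a single linear functional (Donoho, 1994), and for orthosymmetric, quadratically convex sets (Donoho et al., 1990). They can be far from minimax on $\ell_p$ balls with $p<2$ (Donoho and Johnstone, 1994).

Javanmard and Zhang (2012) obtained optimality up to a logarithm for symmetric polytopes. Juditsky and Nemirovski (2018) did so for intersections of ellipsoids under any fixed design. Pathak et al. (2024) treated ellipsoids under random design. Neykov (2025) used type 2 to construct efficient estimators that are minimax up to logarithms. These works give sufficient conditions and individual counterexamples. To our knowledge, no necessary and sufficient condition was known for general norms.

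Our results also have relatives in Banach space theory. Without noise, the optimality of linear recovery is an extension property for operators into Hilbert space. It follows from type 2 (Maurey, 1974) and implies the weaker property of *weak* type 2 (Milman and Pisier, 1986). Weak type and cotype also govern comparisons between widths, volumes and entropy numbers (Pajor and Tomczak-Jaegermann, 1989).

### 2.2 Tasks and risks

Let $\mathcal B$ be a real Banach space with unit ball $\mathsf B$. We identify an input $x$ with its evaluation functional, and let inputs range over the dual unit ball $\mathsf B^*$. Our upper bounds therefore hold on every input domain. Our lower bounds assert the existence of a bad task on $\mathsf B^*$.

A **learning task** consists of a known, finitely supported distribution $P$ on $\mathsf B^*$, a sample size $n$ and a noise level $\sigma>0$. The support of $P$ is the unlabeled pool, and no bound depends on its size. We observe i.i.d. inputs $X_i\sim P$ with labels $f(X_i)+\sigma g_i$, where $f\in\mathsf B$. The loss is $\|\hat f-f\|^2_{L_2(P)}$.

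An **in-sample task** has fixed inputs $x_1,\dots,x_n$, labels $f(x_i)+\sigma g_i$, and loss $\sum_i(\hat f(x_i)-f(x_i))^2$.

Both are instances of the experiment
$$y=A\theta+g,\qquad\theta\in\Theta,\qquad\text{loss}=(\hat\theta-\theta)^\top W(\hat\theta-\theta). \tag{2}$$
Here $\Theta$ is compact and convex, $W\succeq0$, and $A$ is an observed, possibly random matrix independent of $g$. For a task, $\theta$ lists the values of $f$ on the pool, and $\Theta$ is the closure of the set of such vectors. Risks are lower semicontinuous in $\theta$, so taking the closure does not change them.

Let $r^*$ be the minimax risk over all estimators, and $r_{\rm lin}$ the minimax risk over linear rules $\hat\theta=L(A)y$. Ridge regression on a representation $\iota$ is the linear rule
$$L_\Sigma=\Sigma A^\top(A\Sigma A^\top+I)^{-1},\qquad\Sigma_{ij}=\langle\iota(x_i),\iota(x_j)\rangle, \tag{3}$$
with the ridge parameter absorbed into the scale of $\Sigma$. Let $r_{\rm ker}$ be the minimax risk over these rules. The map $\iota$ is arbitrary, so nonlinear embeddings are included.

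### 2.3 Type and cotype

The **type 2 constant** $T_2(\mathcal B)$ is the least $T$ such that
$$\mathbb E\Big\|\sum_i g_if_i\Big\|^2\le T^2\sum_i\|f_i\|^2$$
for all finite families in $\mathcal B$. The space has type 2 if $T_2(\mathcal B)<\infty$.

The **K-convexity constant** $K(\mathcal B)$ is the supremum, over the dimension of $g$, of the norm of the projection $F\mapsto\sum_ig_i\,\mathbb E[g_iF(g)]$ on $\mathcal B$-valued $L_2$. Neither constant increases under quotients, and $K(\mathcal B^*)=K(\mathcal B)$.

For $D\subset\mathbb R^n$, let $d_k(D)=\inf_{\dim E<k}\sup_{\theta\in D}\operatorname{dist}(\theta,E)$, where $E$ ranges over linear subspaces. The dual $\mathcal B^*$ has **weak cotype 2** if
$$\sqrt k\,d_k(u\mathsf B)\le\omega\,w(u\mathsf B) \tag{4}$$
for some $\omega<\infty$, all $k,n$, and all bounded linear $u:\mathcal B\to\mathbb R^n$. We denote the least such $\omega$ by $wC_2(\mathcal B^*)$. This is the standard definition (Pisier, 1989, Chapter 10), written for the adjoint of $u$ and with a first moment.

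We use four classical facts.

- **(F1)** If $K(\mathcal B)=\infty$, then for every $m$ there are $f_1,\dots,f_m\in\mathsf B$ with $\|\sum a_if_i\|\ge\frac12\|a\|_1$ for all $a$ (Pisier, 1982). If $\dim\mathcal B=d$, then $K(\mathcal B)\le C\log(2d)$ (Pisier, 1989, Chapter 2).
- **(F2)** $\mathbb R^m$ has a subspace of dimension at least $m/2$ on which $\|a\|_1\ge c\sqrt m\,|a|$ (Kashin, 1977).
- **(F3)** For every symmetric convex body $D\subset\mathbb R^k$, some subspace $V$ of dimension at least $k/2$ satisfies $\operatorname{rad}(D\cap V)\le Cw(D)/\sqrt k$ (Pajor and Tomczak-Jaegermann, 1986).
- **(F4)** Subspaces of $L_1$ have cotype 2, and hence weak cotype 2, with a universal constant (Pisier, 1989, Chapter 10).

## 3 Learning the Kernel by Convex Optimization

Under the prior $\theta\sim N(0,\Sigma)$, the posterior covariance and the Bayes risk in (2) are
$$\Gamma_A(\Sigma)=\Sigma-\Sigma A^\top(A\Sigma A^\top+I)^{-1}A\Sigma,\qquad\Psi(\Sigma)=\mathbb E\operatorname{tr}\big(W\Gamma_A(\Sigma)\big).$$
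Let $\mathcal S=\operatorname{conv}\{\theta\theta^\top:\theta\in\Theta\}$. The next statement is the standard duality for linear estimation, in the form that we need.

**Proposition 1.** *The function $\Psi$ is concave and nondecreasing. Let $\mathcal C\supseteq\mathcal S$ be a compact convex set of positive semi-definite matrices, and let*
$$\Sigma^\star\in\arg\max_{\Sigma\in\mathcal C}\Psi(\Sigma). \tag{5}$$
*Then $L_{\Sigma^\star}$ has risk at most $\Psi(\Sigma^\star)$ on $\Theta$. Moreover, $r_{\rm ker}=r_{\rm lin}=\max_{\mathcal S}\Psi$.*

So no linear rule improves on the best representation, and (5) finds that representation without labels. Allowing $\mathcal C$ to exceed $\mathcal S$ permits tractable relaxations.

The kernel $\Sigma^\star$ is nearly minimax among *all* estimators whenever the corresponding Gaussian prior nearly fits inside $\Theta$. This idea is due to Donoho et al. (1990) and Juditsky and Nemirovski (2018), and it extends to any norm and any random design.

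**Theorem 2.** *Let $\Theta$ be symmetric, with gauge $\|\cdot\|_\Theta$, and let $\tau\ge1$. Suppose that $\mathbb E\|\xi\|_\Theta^2\le\tau^2$ whenever $\xi\sim N(0,\Sigma)$ and $\Sigma\in\mathcal C$. Then $\Psi(\Sigma^\star)\le24\tau^2r^*$.*

## 4 The Price of Euclidean Embedding

Let $\kappa(\mathcal B)$ be the least $\kappa\ge1$ such that $r_{\rm ker}\le\kappa r^*$ for every learning task.

**Theorem 3.** *$\kappa(\mathcal B)$ is finite if and only if $\mathcal B$ has type 2. In that case,*
$$\frac{T_2(\mathcal B)}{4K(\mathcal B)}\le\kappa(\mathcal B)\le24\,T_2(\mathcal B)^2.$$
*If $\dim\mathcal B=d<\infty$, then also $\kappa(\mathcal B)\ge c\,T_2(\mathcal B)^2/\log^4(2d)$.*

### 4.1 Analysis of the necessary condition

Suppose that the price is finite. We must show that a Gaussian vector with covariance $\Sigma\in\mathcal S$ has small norm. Choose coordinates in which $\Sigma=I$, and consider the experiment $y=\theta+g$.

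Every linear rule has risk at least $\frac12\operatorname{tr}W$. So every estimator has risk at least $\operatorname{tr}W/(2\kappa)$, for *every* loss matrix $W$. The following result turns this family of statistical lower bounds into geometry.

**Proposition 4.** *Let $\Theta\subset\mathbb R^d$ be compact, convex and symmetric. Suppose that the experiment $y=\theta+g$ has $r^*\ge a\operatorname{tr}W$ for every $W\succeq0$. Then for each $b<a$ there is a random vector $Z\in2\Theta$, jointly distributed with $g$, such that $\mathbb EZg^\top$ is symmetric and $\mathbb EZg^\top\succeq bI$.*

The vector $Z$ is the error of a Bayes estimator. It is bounded in the prior norm, yet it correlates with the noise in all directions. K-convexity then bounds the norm of the noise itself. Finally, a finite price forces K-convexity, because linear rules fail on $\ell_1^m$.

Noiseless tasks were only known to give weak type 2. Proposition 4 is where noise closes the gap.

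### 4.2 Analysis under in-sample error

The bad distributions in Theorem 3 put a small mass on inputs that are rarely sampled but dominate the test error. We next ask what remains when training and test inputs coincide.

Here the prior may be any bounded convex set $\mathsf K\ni0$. Let $\mathcal B$ be the Banach space whose unit ball is the closure of $\mathsf K-\mathsf K$. Let $\kappa_{\rm in}(\mathsf K)$ be the supremum, over in-sample tasks with $f\in\mathsf K$, of the ratio between the minimax risk of affine rules and $r^*$.

**Theorem 5.** *$\kappa_{\rm in}(\mathsf K)$ is finite if and only if $\mathcal B^*$ has weak cotype 2. More precisely,*
$$\tfrac18\,wC_2(\mathcal B^*)\le\kappa_{\rm in}(\mathsf K)\le4000\,wC_2(\mathcal B^*)^2.$$
*The upper bound is achieved by ridge regression, with a kernel that maximizes $\log\det(I+\Sigma)$ over a convex set.*

No regular decay of widths or entropy is assumed. The proof works at a single noise level, using the following inequality.

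**Lemma 6.** *Let $\Theta$ be compact and convex, and let $r$ be its minimax risk in (2) with $A=W=I$. Then every matrix $T$ satisfies*
$$w(T\Theta)\le2\sqrt r\,\big(\sqrt3\operatorname{rad}(T\Theta)+\|T\|_{\rm F}\big).$$

### 4.3 Analysis under a fixed embedding

The kernel in (5) depends on the task. By contrast, the embedding of Ma et al. (2020) is determined once the norm and the base features are chosen. The next result applies to every embedding of that kind.

**Proposition 7.** *Fix a kernel $k$ on $\mathsf B^*$. Suppose that on every learning task, ridge regression with $k$ and some ridge parameter has worst-case risk at most $\kappa r^*$. Then $\mathcal B$ is within Banach–Mazur distance $1+2\sqrt\kappa$ of a Hilbert space.*

## 5 Application 1: Maximum Violation and Mixup

Let $z_1,\dots,z_m\in\mathcal H$ represent $m$ invariances. In (1), take $R(f)=\|(\langle z_j,f\rangle_{\mathcal H})_j\|_p$.

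**Corollary 8.** *The supremum of $\kappa(\mathcal B)$ over all choices of $\mathcal H$ and $z_1,\dots,z_m$ is, up to universal constants,*
$$m^{2/p-1}\quad\text{for }1\le p\le2,\qquad\qquad\min\{p,\log(2m)\}\quad\text{for }2\le p\le\infty.$$
*For $p=\infty$, there is a choice on which every fixed kernel has price at least $cm$.*

The same calculation applies to a continuum of invariances. In mixup, let $R(f)^2$ be the average, over pairs of examples, of the squared $L_p[0,1]$ norm of the derivative of $f$ along their segment. For $2\le p<\infty$, the price is at most $24(p-1)$, whatever the base kernel and the number of pairs.

For the maximum violation, (5) has a tractable relaxation. Let $\mathcal H_0$ be the span of the $z_j$ and the representers of the pool. Let $E$ evaluate a function in $\mathcal H_0$ on the pool.

**Corollary 9.** *Let $p=\infty$, and solve (5) over*
$$\mathcal C=\Big\{EQE^\top:\ Q\succeq0,\ \operatorname{tr}Q+\max_j\langle z_j,Qz_j\rangle\le1\Big\}.$$
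*The resulting rule has risk at most $96\log(2m)\,r^*$ on $\mathsf B$. There is also a probability vector $\alpha$, depending on the task, such that the same bound holds on the larger set*
$$\Big\{f:\ \|f\|_{\mathcal H}^2+\sum_j\alpha_j\langle z_j,f\rangle_{\mathcal H}^2\le1\Big\}.$$

Thus a maximum of invariances is statistically equivalent, up to $\log m$, to a quadratic warping with learned weights. For a sum of absolute violations, no representation can avoid a worst-case factor of order $m$.

## 6 Application 2: Logical Constraints on Labels

Implication and exclusion give one-sided constraints, which fall outside the semi-norm theory but within Theorem 5. Partition the scores into any finite number of groups. In each group, impose either
$$\text{exclusion: } f_j\ge0,\ \textstyle\sum_jf_j\le1,\qquad\text{or implication: } 0\le f_1\le f_2\le\dots\le1.$$
Let $\mathsf K$ be the resulting polytope, and $s$ the size of the largest group.

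**Corollary 10.** $c\sqrt{s/\log(2s)}\le\kappa_{\rm in}(\mathsf K)\le Cs$.

These bounds do not depend on the number of groups. For $s=1$, they show that ridge regression is minimax up to a universal constant on *every linear image of a cube*, without a logarithmic factor. On learning tasks, however, $\kappa(\ell_\infty^m)$ is of order $\log m$. So the thresholds in Theorems 3 and 5 are different.

## 7 Conclusions and Future Work

We characterized the priors that can be built into a Euclidean representation at a bounded statistical cost. The condition is type 2 for general learning tasks, and weak cotype 2 of the dual for in-sample tasks. When it fails, no label-free representation makes a linear rule uniformly competitive.

Several questions remain. We do not know whether $\kappa(\mathcal B)$ is bounded below by a power of $T_2(\mathcal B)$ with no dependence on the dimension or on $K(\mathcal B)$. We also do not know whether noiseless tasks alone force type 2. Program (5) is convex, but optimizing over $\mathcal S$ may be hard when no relaxation like that of Corollary 9 is available. Finally, our results concern squared loss, and their analogues for classification are open to us.

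# Appendix

## A Proofs for Section 3

**Proof of Proposition 1.** For a linear rule $L$, put
$$\mathcal R(L,\Sigma)=\mathbb E\operatorname{tr}\Big(W\big[(I-LA)\Sigma(I-LA)^\top+LL^\top\big]\Big).$$
Its risk at $\theta$ is $\mathcal R(L,\theta\theta^\top)$. Completing the square gives
$$\Psi(\Sigma)=\min_L\mathcal R(L,\Sigma)=\mathcal R(L_\Sigma,\Sigma).$$
Since $\mathcal R$ is affine and nondecreasing in $\Sigma$, the function $\Psi$ is concave and nondecreasing. It is continuous by dominated convergence.

Fix $\Sigma\in\mathcal C$. For $t\in(0,1)$, let $\Sigma_t=(1-t)\Sigma^\star+t\Sigma$. Then
$$\Psi(\Sigma^\star)\ge\Psi(\Sigma_t)\ge(1-t)\Psi(\Sigma^\star)+t\,\mathcal R(L_{\Sigma_t},\Sigma).$$
Hence $\mathcal R(L_{\Sigma_t},\Sigma)\le\Psi(\Sigma^\star)$. Letting $t\to0$ and using Fatou's lemma,
$$\mathcal R(L_{\Sigma^\star},\Sigma)\le\Psi(\Sigma^\star)\qquad\text{for all }\Sigma\in\mathcal C. \tag{6}$$
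This proves the risk bound. Conversely, every linear rule has worst-case risk $\max_{\mathcal S}\mathcal R(L,\cdot)\ge\max_{\mathcal S}\Psi$. Taking $\mathcal C=\mathcal S$ gives the equalities. ∎

**Proof of Theorem 2.** Draw $\theta\sim N(0,\Sigma_0)$ with $\Sigma_0=\Sigma^\star/(12\tau^2)$. By Markov's inequality, $\Pr(\theta\notin\Theta)\le1/12$.

Fix any estimator, let $U$ be its loss, and condition on $A$. Given $y$, the posterior is Gaussian with covariance $\Gamma_A(\Sigma_0)$. By the inequality of Anderson (1955), $U$ stochastically dominates
$$V=\zeta^\top W\zeta,\qquad\zeta\sim N(0,\Gamma_A(\Sigma_0)).$$
On an extended probability space we may therefore assume $V\le U$.

Write $v_A=\mathbb E[V\mid A]$, and note that $\mathbb E[V^2\mid A]\le3v_A^2$. Since $\theta$ is independent of $A$, Cauchy–Schwarz gives
$$\mathbb E[U\mathbf 1_{\theta\in\Theta}\mid A]\ge v_A-\sqrt{3v_A^2/12}=v_A/2.$$
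Averaging over $A$ shows that $r^*\ge\Psi(\Sigma_0)/2$. Concavity and $\Psi(0)=0$ give $\Psi(\Sigma_0)\ge\Psi(\Sigma^\star)/(12\tau^2)$. ∎

## B Proof of the Type 2 Characterization

Throughout this appendix, $\kappa=\kappa(\mathcal B)$. The set $\Theta\subset\mathbb R^d$ is the closure of $q\mathsf B$ for a bounded linear surjection $q:\mathcal B\to\mathbb R^d$, and $Y=(\mathbb R^d,\|\cdot\|_\Theta)$ is the corresponding quotient. Any vector $b$ with $\sup_{\theta\in\Theta}\langle b,\theta\rangle\le1$ defines an input $f\mapsto\langle b,qf\rangle$.

Given a finite-dimensional subspace of $\mathcal B$, we can choose $q$ to be arbitrarily close to an isometry on it. To do so, take finitely many functionals that almost norm the subspace, and factor out their common kernel.

### B.1 Learning tasks simulate general experiments

**Lemma 11.** *Let $A$ be deterministic with linearly independent rows, and let $W\succeq0$. Then experiment (2) satisfies $\Psi(\Sigma)\le\kappa r^*$ for every $\Sigma\in\mathcal S$.*

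*Proof.* Let $a_1,\dots,a_m$ be the rows of $A$. We may assume $W\ne0$ and write $W=\sum_{j\le l}b_jb_j^\top$ with linearly independent $b_j$. Both sides are homogeneous in $W$, so we may assume that each $b_j$ is an input.

Fix $\eta\in(0,1)$. For large $n$, put $\varepsilon=n^{-2}$. Let $P_n$ give mass $(1-\varepsilon)/m$ to each input $\varepsilon a_i$, and mass $\varepsilon/l$ to each $b_j$. Set
$$\sigma^2=\varepsilon^2(1-\eta)n/m.$$
Let $\Omega_n$ be the event that no $b_j$ is sampled and that each $\varepsilon a_i$ is sampled between $(1-\eta)n/m$ and $(1+\eta)n/m$ times. Then $\Pr(\Omega_n)\to1$.

On $\Omega_n$, the labels reduce by sufficiency to observations of $\langle a_i,\theta\rangle$ with independent Gaussian noise. The noise variances lie in $[1/t,1]$, where $t=(1+\eta)/(1-\eta)$.

For an upper bound on the minimax risk of the task, add noise on $\Omega_n$ to reproduce (2). Use a nearly minimax estimator for (2) to predict at the $b_j$. Predict zero at the other inputs, and predict zero everywhere off $\Omega_n$. This gives
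$$r^*(P_n)\le\frac\varepsilon l\big(r^*+o(1)\big).$$

For a lower bound on linear rules, apply Proposition 1 with the prior $N(0,\Sigma)$. Keep only the loss at the $b_j$ on $\Omega_n$. This gives
$$r_{\rm ker}(P_n)\ge\frac\varepsilon l\Pr(\Omega_n)\operatorname{tr}\big(W\Gamma_{\sqrt tA}(\Sigma)\big).$$
Now use $r_{\rm ker}(P_n)\le\kappa r^*(P_n)$. Let $n\to\infty$, and then let $\eta\to0$. ∎

The next lemma is the statistical form of an extension argument of Milman and Pisier (1986).

**Lemma 12.** *Let $U:\mathbb R^k\to Y$ be linear, with $UU^\top\preceq\Sigma$ for some $\Sigma\in\mathcal S$. If $\|Ua\|_\Theta\ge\beta|a|$ for all $a$, where $\beta>0$, then $\kappa\ge k\beta^2/4$.*

*Proof.* Let $B$ be a left inverse of $U$, and put $W=B^\top B$. If $U$ is onto, then
$$k\le\operatorname{tr}(W\Sigma)\le\max_{\theta\in\Theta}|B\theta|^2\le\beta^{-2},$$
and the claim follows from $\kappa\ge1$.

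Otherwise, choose $A_0$ with linearly independent rows and $\ker A_0=\operatorname{range}U$. Take $A=tA_0$. Since $AU=0$, we have $\Psi(\Sigma)\ge\Psi(UU^\top)=k$.

The least squares estimator over $\Theta$ has an error $h\in2\Theta$ with $|A_0h|\le2|g|/t$. By compactness and dominated convergence,
$$\limsup_{t\to\infty}r^*\le\max\{|Bh|^2:\ h\in2\Theta\cap\operatorname{range}U\}\le4/\beta^2.$$
Apply Lemma 11. ∎

In particular, suppose that $f_1,\dots,f_m\in\mathsf B$ satisfy $\|\sum a_if_i\|\ge\alpha\|a\|_1$ for all $a$. Choose $q$ almost isometric on their span, and take $\Sigma=\frac1m\sum(qf_i)(qf_i)^\top$. Let $U$ be the map $a\mapsto m^{-1/2}\sum a_i\,qf_i$, restricted to the subspace in (F2). Lemma 12 gives
$$\kappa\ge c\,m\alpha^2. \tag{7}$$

### B.2 The error of a Bayes estimator

**Proof of Proposition 4.** For a prior $\pi$ on $\Theta$, let $M_\pi=\mathbb E\operatorname{Cov}(\theta\mid y)$. By the minimax theorem for a compact parameter set (Johnstone, 2019, Chapter 4),
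$$\sup_\pi\operatorname{tr}(WM_\pi)=r^*\ge a\operatorname{tr}W\qquad\text{for all }W\succeq0. \tag{8}$$

The map $\pi\mapsto M_\pi$ is concave in the positive semi-definite order. Indeed, revealing which component of a mixture was used can only reduce the mean conditional covariance. Therefore
$$\mathcal M=\{N=N^\top:\ N\preceq M_\pi\text{ for some }\pi\}$$
is convex.

Suppose that $bI\notin\mathcal M$. Then some nonzero symmetric $W$ satisfies $\operatorname{tr}(WN)\le b\operatorname{tr}W$ for all $N\in\mathcal M$. Since $\mathcal M$ is downward closed, $W\succeq0$. This contradicts (8). Hence some prior has $M_\pi\succeq bI$.

Under this prior, let $\hat\theta=\mathbb E[\theta\mid y]$ and $Z=\hat\theta-\theta$. Convexity and symmetry give $Z\in2\Theta$. We have $g=(y-\hat\theta)+Z$, and $Z$ is orthogonal to every square-integrable function of $y$. Thus
$$\mathbb EZg^\top=\mathbb EZZ^\top=M_\pi\succeq bI. \qquad ∎$$

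### B.3 Proof of Theorem 3

*Upper bound.* Consider the parameter set of any learning task. Each $\Sigma\in\mathcal S$ has the form $\sum_ip_i\theta_i\theta_i^\top$, with $\theta_i$ in that set and $p$ a probability vector. The vector $\xi=\sum_ig_i\sqrt{p_i}\,\theta_i$ has covariance $\Sigma$. Type 2 passes to quotients, so $\mathbb E\|\xi\|_\Theta^2\le T_2(\mathcal B)^2$. Proposition 1 and Theorem 2 give $\kappa\le24T_2(\mathcal B)^2$.

*Necessity.* Suppose that $\kappa<\infty$. By (7) and (F1), $K(\mathcal B)<\infty$.

Let $f_i$ be a finite family in a finite-dimensional quotient $Y$, with $\sum\|f_i\|^2<1$. Add small vectors so that the family spans $Y$ and the inequality still holds. This cannot decrease $\mathbb E\|\sum g_if_i\|^2$.

The matrix $\Sigma=\sum f_if_i^\top$ is invertible and belongs to $\mathcal S$. Change coordinates so that $\Sigma=I$. Then $\sum g_if_i$ has the law of $g$.

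For $A=I$ we have $\Psi(I)=\frac12\operatorname{tr}W$. So Lemma 11 gives $r^*\ge\operatorname{tr}W/(2\kappa)$ for all $W\succeq0$. For $0<b<1/(2\kappa)$, take $Z$ from Proposition 4, and put $M=\mathbb EZg^\top$.

The function $F(g)=\mathbb E[Z\mid g]$ has $\|F\|_\Theta\le2$. Its projection in the definition of K-convexity is $Mg$. Therefore
$$\big(\mathbb E\|Mg\|_\Theta^2\big)^{1/2}\le2K(\mathcal B).$$
Since $M^2\succeq b^2I$, the vector $Mg$ has the law of $bg$ plus an independent centered Gaussian. Jensen's inequality yields
$$b\,\big(\mathbb E\|g\|_\Theta^2\big)^{1/2}\le2K(\mathcal B).$$
Letting $b\uparrow1/(2\kappa)$, we obtain $T_2(Y)\le4\kappa K(\mathcal B)$. Every finite family in $\mathcal B$ is almost isometrically preserved in some such $Y$. So the same bound holds for $T_2(\mathcal B)$.

*The finite-dimensional bound.* Take $Y=\mathcal B$. As above, choose coordinates with $I\in\mathcal S$ and
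$$T:=\big(\mathbb E\|g\|_\Theta^2\big)^{1/2}\ge T_2(\mathcal B)/2.$$
By duality, there is a $Y^*$-valued function $\phi(g)$ of $L_2$ norm one with $\mathbb E\langle\phi,g\rangle=T$. The matrix $J=\mathbb E\phi g^\top$ then satisfies
$$\operatorname{tr}J=T,\qquad\mathbb E\|Jg\|_{Y^*}\le K(\mathcal B).$$
Its singular values $s_1\ge\dots\ge s_d$ sum to at least $T$. So some $k$ satisfies $ks_k\ge T/(1+\log d)$.

Let $\Pi$ project onto the top $k$ left singular vectors of $J$. Since $JJ^\top\succeq s_k^2\Pi$,
$$w(\Pi\Theta)=\mathbb E\|\Pi g\|_{Y^*}\le K(\mathcal B)/s_k.$$
By (F3), some subspace $V\subseteq\operatorname{range}\Pi$ of dimension at least $k/2$ satisfies
$$\|a\|_\Theta\ge\frac{c\sqrt k\,s_k}{K(\mathcal B)}\,|a|\qquad\text{for }a\in V.$$
Apply Lemma 12 to the inclusion of $V$. It gives $\kappa\ge c(ks_k)^2/K(\mathcal B)^2$, and (F1) completes the proof. ∎

## C Analysis under In-Sample Error

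**Proof of Lemma 6.** We hide a signal behind a nearly capacity-achieving input, in the spirit of entropic sumset inequalities.

For a bounded random vector $U$, let $H(U)=I(U;U+g)$, where $g$ is independent of $U$ and $I$ denotes mutual information. Let $H_{\max}<\infty$ be the supremum of $H$ over $\Theta$-valued vectors. By Guo et al. (2005),
$$\frac{d}{ds}H(\sqrt sU)=\frac12\,\mathbb E\big|U-\mathbb E[U\mid\sqrt sU+g]\big|^2.$$
For $U\in\Theta$ and $s\ge1$, the expectation is at most $r$. Integrate over $s\in[1,4]$. It follows that every $2\Theta$-valued vector $S$ satisfies
$$H(S)\le H_{\max}+\tfrac32r,\qquad\mathbb E\big|S-\mathbb E[S\mid S+g]\big|^2\le4r. \tag{9}$$

Let $G$ be a standard Gaussian vector, and let $F(G)\in\Theta$ be a measurable maximizer of $\langle G,T\theta\rangle$. Take $U\in\Theta$ with $H(U)\ge H_{\max}-\varepsilon$, and let $G,U,g$ be independent. Put
$$S=U+F(G),\qquad y=S+g,\qquad\hat S=\mathbb E[S\mid y]\in2\Theta.$$
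By the chain rule and (9),
$$I(G;y)=H(S)-H(U)\le\tfrac32r+\varepsilon.$$
A distribution with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian. Hence $\mathbb E|\mathbb E[G\mid y]|^2\le3r+2\varepsilon$.

Since $U$ is independent of $G$,
$$\begin{aligned}w(T\Theta)=\mathbb E\langle G,TS\rangle&=\mathbb E\big\langle\mathbb E[G\mid y],T\hat S\big\rangle+\mathbb E\big\langle T^\top G,S-\hat S\big\rangle\\&\le2\sqrt{3r+2\varepsilon}\,\operatorname{rad}(T\Theta)+2\sqrt r\,\|T\|_{\rm F}.\end{aligned}$$
Let $\varepsilon\to0$. ∎

**Proof of Theorem 5.** After division by $\sigma$, the in-sample tasks are exactly the experiments with $A=W=I$ and $\Theta=\overline{u\mathsf K}$, where $u:\mathcal B\to\mathbb R^n$ is bounded and linear. Put $D=\Theta-\Theta=\overline{u\mathsf B}$. Then $\Theta\subseteq D$, and $w(TD)=2w(T\Theta)$ for every matrix $T$.

*Lower bound.* Fix $u$ and $k$ with $d_k(D)>0$. Rescale $u$ so that $d_k(D)^2=k$. The projection $\hat\theta$ of $y$ onto $\Theta$ satisfies $|\hat\theta-\theta|^2\le\langle g,\hat\theta-\theta\rangle$. Hence $r^*\le w(D)/2$.

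An affine rule $Ly+b$ has worst-case risk at least
$$\|L\|_{\rm F}^2+\tfrac14\sup_{h\in D}|(I-L)h|^2.$$
Suppose that $\|L\|_{\rm F}^2<k/4$. Then $L$ has fewer than $k$ singular values that are at least $1/2$. So $I-L$ has fewer than $k$ singular values below $1/2$. If $E$ is the span of the corresponding right singular vectors of $I-L$, then $|(I-L)h|\ge\frac12\operatorname{dist}(h,E)$.

Thus every affine rule has risk at least $k/16$. Consequently $\sqrt k\,d_k(D)=k\le8\kappa_{\rm in}w(D)$, which is (4).

*Upper bound.* Let $\Sigma$ maximize $\log\det(I+\Sigma)$ over $\operatorname{conv}\{hh^\top:h\in D\}$. Write $\Sigma=\mathbb E_\mu hh^\top$ for a probability measure $\mu$ on $D$, and put
$$\rho=\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big).$$
As in Kiefer and Wolfowitz (1960), first-order optimality gives
$$h^\top(I+\Sigma)^{-1}h\le\rho\qquad\text{for all }h\in D. \tag{10}$$
Equality holds $\mu$-almost surely, because the left side has mean $\rho$.

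The ridge rule $\Sigma(I+\Sigma)^{-1}y$ has squared bias at most $\rho$ by (10), and variance at most $\rho$. It remains to bound $\rho$, which we may assume to be positive.

For $h\sim\mu$, let $z=(I+\Sigma)^{-1/2}h$. Then $|z|^2=\rho$ and $\mathbb Ezz^\top\preceq I$. Let $j=\lceil\rho\rceil$, and take independent copies $z_1,\dots,z_j$. We have
$$\mathbb E\Big\|\sum_iz_iz_i^\top\Big\|_{\rm F}^2\le j\rho^2+j(j-1)\rho\le2j\rho^2.$$
Fix a realization that satisfies this bound. For every orthogonal projection $\Pi$ of rank at most $j/8$, Cauchy–Schwarz gives
$$\sum_i|\Pi z_i|^2\le\sqrt{j/8}\,\sqrt{2j}\,\rho=j\rho/2.$$
So some $z_i$ has squared distance at least $\rho/2$ from the range of $\Pi$.

Let $T$ be $(I+\Sigma)^{-1/2}$ followed by the projection onto $\operatorname{span}(z_1,\dots,z_j)$. Then $z_i\in TD$ for all $i$. With $k=\lfloor j/8\rfloor+1$, we obtain
$$d_k(TD)^2\ge\rho/2,\qquad\operatorname{rad}(T\Theta)\le\sqrt\rho\le\sqrt j,\qquad\|T\|_{\rm F}\le\sqrt j.$$
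Apply (4) to $Tu$, followed by Lemma 6:
$$\tfrac14\sqrt{j\rho}\le wC_2(\mathcal B^*)\,w(TD)\le4(1+\sqrt3)\,wC_2(\mathcal B^*)\sqrt{jr^*}.$$
Therefore $2\rho\le512(1+\sqrt3)^2\,wC_2(\mathcal B^*)^2r^*\le4000\,wC_2(\mathcal B^*)^2r^*$. ∎

## D Analysis under a Fixed Embedding

**Proof of Proposition 7.** Take linearly independent inputs $x_1,\dots,x_s$, with span $E$ and kernel matrix $\mathbf G$. Let $x$ be another input. We first show that $\mathbf G$ is invertible and that
$$\Big\|x-\sum_i\gamma_ix_i\Big\|\le\sqrt\kappa\,\operatorname{dist}(x,E),\qquad\gamma=\mathbf G^{-1}\big(k(x_i,x)\big)_i, \tag{11}$$
where norms and distances are taken in $\mathcal B^*$.

Put $\varepsilon=\sigma=n^{-2}$. Give mass $\varepsilon$ to $x$ and mass $(1-\varepsilon)/s$ to each $x_i$. Except with exponentially small probability, each $x_i$ is sampled at least $n/(2s)$ times. Average the labels at each $x_i$, and predict at $x$ using a nearest point of $E$. This shows that
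$$r^*\le\varepsilon\big(\operatorname{dist}(x,E)^2+o(1)\big).$$

Let $\lambda_n$ be the ridge parameter supplied by the hypothesis. Consider the event that $x$ is not sampled and that all counts are at least $n/(2s)$. Its probability tends to one. On this event, let $N$ be the diagonal matrix of counts, and let $\mathbf f=(f(x_i))_i$.

The bias at the $x_i$ is $-(I+\mathbf GN/\lambda_n)^{-1}\mathbf f$. The vectors $\mathbf f$ span $\mathbb R^s$, and the worst-case risk tends to zero. So the norm of this matrix tends to zero in probability. Its spectral radius is at least
$$\big(1+n\lambda_{\min}(\mathbf G)/\lambda_n\big)^{-1}.$$
Hence $\mathbf G$ is invertible and $\lambda_n/n\to0$.

The mean prediction at $x$ therefore tends to $\gamma^\top\mathbf f$, uniformly on our event. The worst-case risk is thus at least $\varepsilon(\|x-\sum\gamma_ix_i\|^2-o(1))$, which proves (11). When $x$ is one of the $x_i$, (11) is immediate.

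For $x\in E$, (11) says that $\gamma$ is the coordinate vector of $x$. So $k(x_1,x)=(\mathbf G\gamma)_1$ is linear in $x$ on $E\cap\mathsf B^*$. Since $x_1\ne0$ and $E\ni x_1$ are arbitrary, $k$ agrees on nonzero inputs with an inner product on $\mathcal B^*$.

With $s=1$, (11) shows that every rank-one orthogonal projection $\Pi$ for this inner product satisfies $\|I-\Pi\|\le\sqrt\kappa$ in the norm of $\mathcal B^*$. Any two linearly independent unit vectors of the inner product are exchanged by a reflection $2\Pi-I$. Their norms in $\mathcal B^*$ therefore differ by a factor of at most $1+2\sqrt\kappa$. So $\mathcal B^*$, and hence $\mathcal B$, is within this distance of a Hilbert space. ∎

## E Proofs for the Applications

We use two standard estimates. For $p\ge2$, Gaussian moments and Minkowski's inequality give $T_2(L_p)^2\le p-1$. For centered Gaussians $\xi_1,\dots,\xi_m$ with variances at most $v$, the bound $\mathbb Ee^{\xi_j^2/(4v)}\le\sqrt2$ gives
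$$\mathbb E\max_j\xi_j^2\le4v\log(2m). \tag{12}$$

**Proof of Corollary 8.** The space $\mathcal B$ is a subspace of $\mathcal H\oplus_2\ell_p^m$, so $T_2(\mathcal B)\le T_2(\ell_p^m)$.

For $p\le2$, comparison with $\ell_2^m$ gives $T_2(\ell_p^m)^2\le m^{2/p-1}$. For $p\ge2$, use the bound $p-1$. When $p\ge\log(2m)$, use (12) and $\|a\|_p\le e\|a\|_\infty$ instead. Theorem 3 gives the upper bounds. The mixup bound follows in the same way, because $\ell_2$-sums preserve a common bound on type 2 constants.

For the lower bound with $p\le2$, take $\mathcal H=\mathbb R^m$ and $z_j=e_j$. The vectors $f_i=e_i/\sqrt2$ satisfy the hypothesis of (7) with $\alpha=m^{1/p-1}/\sqrt2$.

For $p\ge2$, we may assume $m\ge2$. Let $s=\lfloor\min\{p,\log_2m\}\rfloor$ and $\mathcal H=\mathbb R^s$. Take as the $z_j$ the $2^s$ sign vectors multiplied by $2^{-s/p}$, padded with zero vectors. Then $R(e_i)=1$ and $R(a)\ge\|a\|_1/2$. So (7) gives $\kappa\ge cs$. For $p=\infty$, the same sign vectors embed $\ell_1^s$ isometrically in $\ell_\infty^m$. With (12), this shows that $\kappa(\ell_\infty^m)$ is of order $\log(2m)$.

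Finally, take $p=\infty$, $\mathcal H=\mathbb R^m$ and $z_j=\sqrt m\,e_j$. Then $\mathcal B$ is within distance $\sqrt2$ of $\ell_\infty^m$, so its distance from Hilbert space is at least $\sqrt{m/2}$. Apply Proposition 7. ∎

**Proof of Corollary 9.** Orthogonal projection onto $\mathcal H_0$ preserves $R$ and the values on the pool, and does not increase the RKHS norm. So we may work in $\mathcal H_0$, and $\mathcal C\supseteq\mathcal S$.

For a feasible $Q$ and $\xi\sim N(0,Q)$, (12) gives $\mathbb E\|\xi\|_{\mathcal B}^2\le4\log(2m)$. Proposition 1 and Theorem 2 give the risk bound.

Write $\mathcal R(L_{\Sigma^\star},EQE^\top)=\operatorname{tr}(MQ)+v$, where $v$ is the variance term. Put $\nu=\Psi(\Sigma^\star)-v\ge0$. By (6) and homogeneity,
$$\operatorname{tr}(MQ)\le\nu\Big(\operatorname{tr}Q+\max_j\langle z_j,Qz_j\rangle\Big)\qquad\text{for all }Q\succeq0.$$
Apply the bilinear minimax theorem to probability vectors $\alpha$ and matrices $Q\succeq0$ of trace one. It yields an $\alpha$ with
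$$M\preceq\nu\Big(I+\sum_j\alpha_jz_jz_j^\top\Big).$$
On the stated ellipsoid, the risk is therefore at most $\nu+v=\Psi(\Sigma^\star)$. ∎

**Proof of Corollary 10.** Taking increments maps an implication chain linearly onto the exclusion simplex $\Delta$. The set $\Delta-\Delta$ lies between the $\ell_1$ ball and twice that ball. So, if the groups have sizes $s_i$, then $\mathcal B^*$ is within distance $2$ of $(\bigoplus_i\ell_\infty^{s_i})_{\ell_1}$.

It is therefore within distance $2\sqrt s$ of $(\bigoplus_i\ell_2^{s_i})_{\ell_1}$, which embeds isometrically in $L_1$. By (F4), $wC_2(\mathcal B^*)\le C\sqrt s$.

For the reverse bound, let $u$ read off the simplex coordinates of the largest group. Then $u\mathsf B$ contains the $s$ coordinate vectors. Averaging their squared distances to a subspace gives $d_{\lceil s/2\rceil}(u\mathsf B)\ge1/\sqrt2$. Also $w(u\mathsf B)\le2\sqrt{2\log(2s)}$. Hence $wC_2(\mathcal B^*)\ge c\sqrt{s/\log(2s)}$. Apply Theorem 5. ∎
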